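\documentclass[onecolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\EE}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\essinf}{\operatorname*{ess\,inf}}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Lem}[Th]{Lemma}

\title{Exact Performance and Optimal Packet Admission in
Transmit-Only Sensor Networks with Several Demodulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cluster-head that listens to transmit-only sensors loses packets because it
is busy and because of interference, and the two causes are dependent.
B{\l}aszczyszyn and Radunovi\'c computed the reception probability for a
cluster-head with one demodulator, and found packet admission policies that
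optimize bounds on it. We extend their Erlang-type formula (Poisson traffic,
fixed packet length, Rayleigh fading, averaged SINR) to any number of
demodulators, and we optimize the exact performance.

The optimization is over static admission policies, for Poisson traffic of
finite total rate. It allows any monotone decoding rule and any
location-independent laws of fading and of packet length, the latter with
finite mean. A threshold on the mean received power maximizes the total
throughput. The worst-case coverage is maximized by admitting all packets above
a threshold and equalizing the others; a monotone iteration constructs this
policy from two scalars. Equalizing all the sensors is optimal for the earlier
bounds. We show that it is never optimal in the original channel model, for a
homogeneous disk of sensors with uniform demand and power-law path loss.
\end{abstract}

\section{Introduction}

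This paper studies the link between transmit-only sensors and the cluster-head
that collects their packets, in the architecture of Radunovi\'c, Truong and
Weisenhorn~\cite{RTW}. Such sensors cannot coordinate. A packet is lost if no
demodulator is free when it arrives, or if interference prevents its decoding.
Rejected packets remain on the air, so these two events are dependent. The
control available to the cluster-head is an \emph{admission policy}: the
probability $d(x)$ with which it offers a demodulator to a packet from
location~$x$.

B{\l}aszczyszyn and Radunovi\'c~\cite{BR} modeled this link as an M/D/1/1 loss
system with interference. Their main result is an Erlang-type formula for the
reception probability with one demodulator, fixed packet length and Rayleigh
fading. For the optimization they replaced the conditional decoding probability
by bounds that do not depend on $d$, and they left the exact max-min problem
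unsolved. We go beyond both parts of that analysis.
\begin{itemize}
\item In their channel model we give the \emph{exact formula for any number $K$
of demodulators} (Theorem~\ref{t.erlang}). It involves $K(K+1)/2$ functions of
one variable, obtained by successive integrations.
\item We find \emph{exactly optimal static policies} for the worst-case
coverage and for the total throughput (Theorems~\ref{t.cover}
and~\ref{t.through}). Here $K$ and the monotone decoding rule are arbitrary. So
are the laws of fading and of packet length, provided that they do not depend
on the location and that the mean length is finite. The total traffic is
assumed finite. The proofs use an exchange inequality that needs no formula for
the reception probability.
\item The exact max-min policy has a \emph{different shape} from the one
in~\cite{BR}. Take their channel model with any $K$, a demand proportional to
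the sensor density, and a mean received power that is bounded away from zero
and unbounded above. Then a policy that equalizes all the sensors is never
optimal, and every optimal policy admits all sufficiently strong packets
(Theorem~\ref{t.noeq}).
\end{itemize}

\paragraph*{Related work}
The traffic model, the design goals and the case $K=1$ of the formula come
from~\cite{BR}, and threshold admission goes back to~\cite{RTW}. The later
version~\cite{BR08}, as summarized in~\cite[Section~6]{BM}, also has a single
demodulator. Several demodulators are standard in LoRa gateways. S{\o}rensen et
al.~\cite{SRNP} study a gateway with eight, and multiply a capture probability
by an approximate probability of not being blocked. This treats the two events
as independent. Their packet lengths depend on the spreading factor, a feature
that we do not model. We know of no earlier exact formula with interference for
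$K\ge2$, and of no earlier solution of the exact admission problems, even for
$K=1$.

On the queueing side, Burke~\cite{Burke} found the law of the \emph{number} of
overflow calls in progress for constant holding times. Interference depends
also on the ages of these calls, which our formula takes into account. Looking
back over one holding time is a classical device~\cite{Crom}, as is the ordered
hunting of servers used in Lemma~\ref{l.mono}. The criterion in
Lemma~\ref{l.hall} is a form of Hall's marriage condition. We also use the
perturbation formula and the Harris--FKG inequality for Poisson
processes~\cite{LP}. Our iteration is in the spirit of Yates's power control
iteration~\cite{Yates}.

Section~\ref{s.assume} sets up the model. Section~\ref{s.analysis} states the
formula and solves the optimization problems, and Section~\ref{s.num} works out
an example. The underlying loss systems are analyzed in the Appendix.

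\section{System assumptions}\label{s.assume}

\subsection{Events and traffic}
Sensors have density $\lambda_s(x)>0$ on a Borel set
$\bbD\subset\mathbb{R}^2$, and each emits packets at rate $\lambda_e$. Put
$\mu(\mathrm{d}x)=\lambda_e\lambda_s(x)\md x$ and assume $0<\mu(\bbD)<\infty$.
We use the Poisson rain model of~\cite{BR}: the starting times and locations
$(T_n,X_n)$ of the packets form a Poisson process with intensity
$\mathrm{d}t\,\mu(\mathrm{d}x)$. The packets have i.i.d.\ positive lengths with
mean $B<\infty$ and i.i.d.\ fading variables $H_n\ge0$. These two sequences are
independent of each other and of the rain. Relations between functions on
$\bbD$ are meant $\mu$-almost everywhere.

\subsection{Reception}
Packet $n$ is received with power $P(X_n)H_n$, where the measurable function
$P:\bbD\to(0,\infty)$ is the mean received power. The noise $W\ge0$ is an
independent finite random variable.

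A measurable \emph{decoding rule} $g\in\{0,1\}$ tells whether a packet can be
decoded. It depends on the noise and on the packet's own mean power $p$, length
and fading. It also depends on the relative starting times, lengths and
received powers of all the packets that overlap it, whether or not they are
being demodulated. We assume that $g$ is \emph{monotone}: it does not decrease
when $p$ grows, and it does not increase when an interfering packet is added or
made stronger. Thresholds on the averaged SINR, on the minimal SINR or on the
mutual information are examples. We call this the \emph{general model}.

The \emph{reference model} is the special case with the channel of~\cite{BR}.
All lengths equal $B$, the fading is exponential with mean~1, and a packet
starting at time $0$ with fading $H$ has
\begin{equation}\label{e.sinr}
g=\ind\{pH\ge\gamma(W+I)\},\qquad
I=\sum_n P(X_n)H_n\bigl(1-|T_n|/B\bigr)^+ .
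\end{equation}
Here $\gamma>0$ and the sum is over the other packets.

\subsection{Synchronization and decoding}
The cluster-head has $K\ge1$ demodulators, which we call servers. A (static)
\emph{policy} is a measurable function $d:\bbD\to[0,1]$. A packet from $x$ is
\emph{admissible} with probability $d(x)$, independently of everything else.
The \emph{rate} of $d$ is $\lambda_d=\int d\md\mu$. An admissible packet that
finds a free server holds it until the packet ends, and is delivered if $g=1$.
All other packets are lost.

At any given instant, no packet is on the air with probability
$e^{-B\mu(\bbD)}>0$. By ergodicity such \emph{clear} instants occur arbitrarily
far in the past. The stationary system is obtained by starting empty at any
earlier clear instant.

\subsection{Design goals and performance metrics}
Let $f$ be the indicator that some server is free just before time $0$. Add an
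admissible packet of mean power $p$ at time $0$, and put $S_d(p)=\EE[fg]$. This
function is nondecreasing in $p$. By the Campbell--Mecke formula, the density
of received information is
\[
\rho_d(x)=\lambda_e\lambda_s(x)\,d(x)\,S_d(P(x)).
\]
Given a measurable demand $D(x)>0$, the \emph{coverage} and the \emph{total
throughput} are
\[
c(d)=\essinf_{x\in\bbD}\frac{\rho_d(x)}{D(x)},\qquad
U(d)=\int_\bbD\frac{\rho_d(x)}{D(x)}\md x .
\]
A weighted max-min fair policy in the sense of~\cite{BR}, if one exists,
maximizes $c$. Indeed, if $c(d')>c(d)$, then passing from $d$ to $d'$ raises
every ratio $\rho_d/D$ that is below $c(d')$, so the lowest ratios gain at no
expense to any smaller one.

\section{Analysis}\label{s.analysis}

\subsection{Density of information}
Write $Z_j(u)=\sum_{i=0}^j u^i/i!$. Let $b\ge0$ and
$F(a)=\int_0^a\varphi(s)\md s$ for $a\in[0,1]$, with $\varphi\ge0$ integrable.
Set $V_{0,0}=1$, and $V_{n,m}=0$ unless $0\le m\le n$. For the remaining
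indices set
\begin{equation}\label{e.V}
V_{n,m}(a)=\int_0^a\bigl(\varphi(s)V_{n-1,m}(s)+bV_{n,m-1}(s)\bigr)\md s .
\end{equation}
Define
\begin{equation}\label{e.A}
A_K(b,F)=\frac1{Z_K(b)}\sum_{n=0}^{K-1}\biggl[
b\int_0^1 e^{-F(a)}V_{n,n}(a)\,Z_{K-1-n}\bigl(b(1-a)\bigr)\md a
+e^{-F(1)}\sum_{m=0}^nV_{n,m}(1)\biggr].
\end{equation}
We also need the kernel
\[
k(z,a)=\int_0^a\frac{\mathrm{d}s}{1+z(1-s)}
=\frac1z\log\frac{1+z}{1+z(1-a)},\qquad z>0 .
\]
Finally, let $q(p)=\EE[g]$ be the decoding probability with unlimited servers.
It does not depend on the policy.

\begin{Th}\label{t.erlang}
In the reference model, for every $K\ge1$, policy $d$ and $p>0$,
\begin{equation}\label{e.main}
S_d(p)=q(p)\,A_K(\lambda_dB,\,F_{d,p}),
\end{equation}
where
\begin{align*}
F_{d,p}(a)&=B\int d(y)\,k\bigl(\gamma P(y)/p,\,a\bigr)\,\mu(\mathrm{d}y),\\
q(p)&=\EE\bigl[e^{-\gamma W/p}\bigr]
\exp\Bigl(-2B\int\bigl(1-k(\gamma P(y)/p,\,1)\bigr)\mu(\mathrm{d}y)\Bigr).
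\end{align*}
\end{Th}

The proof is in the Appendix. For $K=1$ we get
$A_1(b,F)=\bigl(e^{-F(1)}+b\int_0^1e^{-F(a)}\md a\bigr)/(1+b)$, and
\eqref{e.main} is a rearrangement of the formula of~\cite{BR}. The function $q$
is their lower bound on the conditional decoding probability.

The next two results hold in the general model and are also proved in the
Appendix. The first shows that treating blocking and interference as
independent is always pessimistic.

\begin{Prop}\label{p.lower}
With $b=\lambda_dB$, we have $S_d(p)\ge q(p)\,Z_{K-1}(b)/Z_K(b)$.
\end{Prop}

The second is the key to the optimization. Write $d'\succeq d$ if
$\lambda_{d'}=\lambda_d$ and
\[
\int_{\{P\le u\}}d'\md\mu\le\int_{\{P\le u\}}d\md\mu\qquad\text{for all }u .
\]
Thus $d'$ admits the same amount of traffic as $d$, with stochastically larger
powers. In that case $\int(d'-d)G(P)\md\mu\ge0$ for every bounded
nondecreasing~$G$.

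\begin{Prop}[Exchange inequality]\label{p.exchange}
For each policy $d$ there is a measurable function $\Gamma_d(p,u)\in[-B,0]$,
nondecreasing in $u$, with the following property. If $\lambda_{d'}=\lambda_d$
and $d_t=d+t(d'-d)$ for $t\in[0,1]$, then
\begin{equation}\label{e.deriv}
\frac{\mathrm{d}}{\mathrm{d}t}S_{d_t}(p)
=\int(d'-d)(y)\,\Gamma_{d_t}(p,P(y))\,\mu(\mathrm{d}y).
\end{equation}
In particular, $d'\succeq d$ implies $S_{d'}(p)\ge S_d(p)$ for every $p>0$.
\end{Prop}

So a shift of admissions towards stronger packets improves the chances of
admissible packets of \emph{every} power.

\subsection{Optimizing the transport-aware coverage}
Put $w=D/(\lambda_e\lambda_s)$, so that $c(d)=\essinf\, d\,S_d(P)/w$, and let
$c^*=\sup_dc(d)$.

A \emph{threshold policy} is a function
$\chi=\ind\{P>\theta\}+\alpha\ind\{P=\theta\}$ with $\theta\in[0,\infty]$ and
$\alpha\in[0,1]$. These functions are totally ordered. For integrable $h\ge0$,
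the integral $\int h\chi\md\mu$ takes every value in $[0,\int h\md\mu]$ as
$\chi$ varies. Hence, for a policy $\ell$ and
$\lambda_\ell\le\lambda\le\mu(\bbD)$, there is a unique policy
\[
T_\lambda\ell=\ell+(1-\ell)\chi
\]
of rate $\lambda$ with $\chi$ a threshold policy. It tops up $\ell$ with the
strongest packets available. Considering $u<\theta$ and $u\ge\theta$ separately
gives
\begin{equation}\label{e.fill}
\int_{\{P\le u\}}T_\lambda\ell\md\mu
=\max\Bigl\{\int_{\{P\le u\}}\ell\md\mu,\ \lambda-\mu(P>u)\Bigr\}.
\end{equation}

For $c>0$ and $0<\lambda\le\mu(\bbD)$, consider the iteration
\begin{equation}\label{e.iter}
d_0=T_\lambda0,\qquad \ell_n=\frac{c\,w}{S_{d_n}(P)},\qquad
d_{n+1}=T_\lambda\ell_n ,
\end{equation}
where division by zero gives $+\infty$. The iteration \emph{stops} if
$\ell_n\le1$ or $\int\ell_n\md\mu\le\lambda$ fails for some $n$.

\begin{Th}\label{t.cover}
In the general model the following hold.
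\begin{enumerate}
\item[(i)] A policy of rate $\lambda$ with coverage at least $c$ exists if and
only if \eqref{e.iter} never stops. In that case $d_n$ converges in $L^1(\mu)$
to such a policy $d_\infty$, and
$d_\infty=T_\lambda\bigl(cw/S_{d_\infty}(P)\bigr)$.
\item[(ii)] The supremum $c^*$ is attained. If $c^*>0$, it is attained by the
limit of \eqref{e.iter} for $c=c^*$ and some $\lambda$. This policy $d$
satisfies, for some $\theta\in[0,\infty]$,
\begin{equation}\label{e.shape}
d=1\ \text{ on }\{P>\theta\},\qquad \rho_d=c^*D\ \text{ on }\{P<\theta\}.
\end{equation}
\end{enumerate}
\end{Th}

\begin{IEEEproof}
(i) By \eqref{e.fill}, if $\ell\le d$ and $\lambda_d=\lambda$, then
$T_\lambda\ell\succeq d$. In particular, $\ell\le\ell'$ implies
$T_\lambda\ell\succeq T_\lambda\ell'$.

Suppose that $d$ has rate $\lambda$ and $c(d)\ge c$. Then $d_0\succeq d$. If
$d_n\succeq d$, Proposition~\ref{p.exchange} gives
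$\ell_n\le cw/S_d(P)\le d$. So the iteration continues, and
$d_{n+1}\succeq d$.

Conversely, suppose that it never stops. We have $d_0\succeq d_1$, hence
$\ell_0\le\ell_1$, hence $d_1\succeq d_2$, and so on. Thus $\ell_n$ increases
to a policy $\ell$ with $\lambda_\ell\le\lambda$. Put
$d_\infty=T_\lambda\ell=\ell+(1-\ell)\chi$. Since $\ell_n\le\ell$, we can write
$d_{n+1}=\ell_n+(1-\ell_n)\chi_n$ with $\chi_n\ge\chi$. Then
\[
d_\infty-d_{n+1}\le(\ell-\ell_n)(1-\chi_n)\le\ell-\ell_n .
\]
The two policies have the same rate, so
$\|d_\infty-d_{n+1}\|_1\le2\|\ell-\ell_n\|_1\to0$. By Lemma~\ref{l.cont} we can
pass to the limit in $\ell_nS_{d_n}(P)=cw$, which gives
$\ell S_{d_\infty}(P)=cw$. As $d_\infty\ge\ell$, we get $c(d_\infty)\ge c$.

(ii) We may assume $c^*>0$. Then $w$ is essentially bounded, and $c^*<\infty$
because $dS_d\le1$. The policies form a weak* sequentially compact subset of
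$L^\infty(\mu)$. Take $d^{(n)}\to d$ weak* with $c(d^{(n)})\to c^*$. By
Lemma~\ref{l.cont} and dominated convergence, $S_{d^{(n)}}(P)\to S_d(P)$ in
$L^1(\mu)$. For every Borel set $E$, therefore,
\[
\int_E d\,S_d(P)\md\mu=\lim_n\int_E d^{(n)}S_{d^{(n)}}(P)\md\mu
\ge c^*\int_Ew\md\mu .
\]
So $c(d)=c^*$. Now apply (i) with $\lambda=\lambda_d$ and $c=c^*$. The
fixed-point equation gives \eqref{e.shape}.
\end{IEEEproof}

The search over all policies is thus reduced to a search over the two scalars
$\lambda$ and $c$. In the reference model, Theorem~\ref{t.erlang} makes each
step of \eqref{e.iter} explicit.

The max-min policies of~\cite{BR} make the bound on $\rho_d/D$ constant on the
whole domain. One might expect the same of the exact problem, with
$\theta=\infty$ in \eqref{e.shape}. This is false.

\begin{Th}\label{t.noeq}
Consider the reference model with any $K\ge1$. Assume that $D$ is proportional
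to $\lambda_s$ and that $P_{\min}=\essinf P>0$.
\begin{enumerate}
\item[(i)] Every maximizer of $c$ has the form \eqref{e.shape}.
\item[(ii)] If $P$ is not essentially bounded, then no policy with constant
$\rho_d/D$ maximizes $c$. Consequently every maximizer has $\theta<\infty$, and
admits all packets from the non-null set $\{P>\theta\}$.
\end{enumerate}
\end{Th}

These assumptions hold for homogeneous sensors and uniform demand on a disk
centered at the cluster-head, with $P(x)$ proportional to $|x|^{-\eta}$,
$\eta>0$.

\begin{IEEEproof}
Normalize so that $B=1$ and $w=1$. By \eqref{e.sinr},
$S_d(p)=\EE[fe^{-\gamma(W+I)/p}]$. This is positive and strictly increasing in
$p$, because $\Pr(f=1,I>0)>0$. Taking $d=1$ shows that $c^*>0$.

(i) Let $d$ be a maximizer, and let $\theta_1$ be the essential supremum of $P$
on $\{d<1\}$, or $0$ if this set is null. Suppose that \eqref{e.shape} fails
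with threshold $\theta_1$. Then there are $\theta'<\theta<\theta_1$,
$\delta>0$ and a non-null set $E\subset\{P\le\theta'\}$ on which
$dS_d(P)\ge c^*+\delta$. Put
\[
d'=d+\varepsilon(1-d)\ind\{P>\theta\}-\varepsilon\beta\ind_E,\qquad
\beta=\frac1{\mu(E)}\int_{\{P>\theta\}}(1-d)\md\mu>0 .
\]
Fix $\varepsilon\in(0,1)$ with $\varepsilon\beta\le\delta/2$. Then $d'$ is a
policy with the same rate as $d$. Since $k$ decreases in its first argument,
\[
F_{d,p}(a)-F_{d',p}(a)\ge\varepsilon\beta\mu(E)
\bigl(k(\gamma\theta'/p,a)-k(\gamma\theta/p,a)\bigr)\ge0 .
\]
At $a=1$ this bound is continuous and positive in $p\in[P_{\min},\theta]$. Use
\eqref{e.main}, Lemma~\ref{l.A}(a) and $A_K\le1$. They give $S_{d'}\ge S_d$
everywhere, and $S_{d'}\ge(1+\delta')S_d$ on $[P_{\min},\theta]$ for some
$\delta'>0$. Hence $d'S_{d'}(P)$ is at least
\begin{itemize}
\item $(1+\delta')c^*$ on $\{P\le\theta\}\setminus E$;
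\item $c^*+\delta/2$ on $E$;
\item $(1-\varepsilon)c^*+\varepsilon S_d(\theta)\ge c^*+\varepsilon\delta$ on
$\{P>\theta\}$.
\end{itemize}
So $c(d')>c^*$, a contradiction.

(ii) Suppose that $dS_d(P)=c>0$, and put $b=\lambda_d$. We construct $d'$ with
$c(d')>c$. Let $a_0=Z_{K-1}(b)/Z_K(b)$ and $C=4K/a_0$. By
Proposition~\ref{p.lower}, $A_K(b,F_{d,p})\ge a_0$. For $p\ge P_{\min}$ we have
$F_{d,p}(1)\le b$ and
\[
F_{d,p}(1)-F_{d,p}(1/2)\ge
\frac12\int\frac{d(y)\,\mu(\mathrm{d}y)}{1+\gamma P(y)/P_{\min}}>0 .
\]
By Lemma~\ref{l.A}(c), there is thus $\kappa>0$ with
$\partial_uA_K(u,F_{d,p})\ge\kappa$ for all $u\in[b,b+2]$ and $p\ge P_{\min}$.
Choose $\theta>P_{\min}$, and then $M>\theta$, so large that
\[
C\mu(P>\theta)\le\min\Bigl\{1,\frac\kappa{4K}\Bigr\},\qquad
k(\gamma M/\theta,1)\le\frac\kappa{4K}.
\]
This is possible because $k(z,1)=z^{-1}\log(1+z)\to0$ as $z\to\infty$. Put
\[
d'=d+\varepsilon h,\qquad
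h=\frac{\ind\{P>M\}}{\mu(P>M)}+C\ind\{P>\theta\}.
\]
On the non-null set $\{P<\theta\}$ we have $S_d(\theta)>S_d(P)\ge c$. So
$d\le c/S_d(\theta)<1$ on $\{P>\theta\}$, and $d'$ is a policy for some
$0<\varepsilon<1/C$. Its rate $b'$ lies in $[b+\varepsilon,b+2\varepsilon]$.

Let $\Delta(p)=\sup_a|F_{d',p}(a)-F_{d,p}(a)|$. Then $\Delta(p)\le2\varepsilon$
for all $p$, and $\Delta(p)\le\varepsilon\kappa/(2K)$ for $p\le\theta$. By
Lemma~\ref{l.A}(b) and the choice of $\kappa$, for $p\ge P_{\min}$,
\[
A_K(b',F_{d',p})\ge A_K(b,F_{d,p})+\varepsilon\kappa-K\Delta(p).
\]
On $\{P\le\theta\}$ this gives $d'S_{d'}(P)\ge(1+\varepsilon\kappa/2)c$. On
$\{P>\theta\}$ it gives
\[
S_{d'}(P)\ge(1-2K\varepsilon/a_0)S_d(P)=(1-\varepsilon C/2)S_d(P),
\]
while $d'\ge(1+\varepsilon C)d$ there. Since
$(1+\varepsilon C)(1-\varepsilon C/2)>1$, we conclude that $c(d')>c$.
\end{IEEEproof}

\emph{Remark:} The effect has a simple cause. A very strong packet that is on
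the air destroys a weak one whether or not it was admitted. A strong packet
that has just ended does no harm, and if it held a server, that server has just
been released. Admitting very strong packets therefore \emph{helps} the weak
ones. A bound that treats blocking and interference as independent cannot show
this.

\subsection{Optimizing the total throughput}

\begin{Th}\label{t.through}
In the general model, assume that $1/D$ is bounded. Then $U$ has a maximizer,
and the following hold.
\begin{enumerate}
\item[(i)] Suppose that $1/D=R(P)$ with $R$ bounded and nondecreasing; for
example, $D$ is constant. Then the threshold policy $T_\lambda0$ maximizes $U$
among the policies of rate $\lambda$. For some $\lambda$ it maximizes $U$ among
all policies.
\item[(ii)] For general $D$, every maximizer $d$ obeys a water-filling rule.
There are a nondecreasing function $C$ and a constant $\kappa$ such that, with
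$J=S_d(P)/D+C(P)$, we have $d=1$ on $\{J>\kappa\}$ and $d=0$ on $\{J<\kappa\}$.
\end{enumerate}
\end{Th}

\begin{IEEEproof}
We have $U(d)=\int d\,S_d(P)/D\md\mu$. By Lemma~\ref{l.cont}, $U$ is weak*
sequentially continuous, so a maximizer exists.

(i) Let $d$ have rate $\lambda$. Then $\chi=T_\lambda0\succeq d$ by
\eqref{e.fill}. Since $RS_d$ is nondecreasing, and $S_\chi\ge S_d$ by
Proposition~\ref{p.exchange},
\[
U(d)\le\int\chi\,R(P)S_d(P)\md\mu\le\int\chi\,R(P)S_\chi(P)\md\mu=U(\chi).
\]
For the last claim, apply this to a maximizer $d$.

(ii) Put $C(u)=\int d(x)\Gamma_d(P(x),u)/D(x)\,\mu(\mathrm{d}x)$, which is
bounded and nondecreasing. Let $d'$ have the same rate as $d$. By
\eqref{e.deriv}, the derivative of $U(d+t(d'-d))$ at $t=0$ is
$\int(d'-d)J\md\mu$, and this must be at most $0$. So the essential supremum of
$J$ on $\{d<1\}$ is at most its essential infimum on $\{d>0\}$; otherwise
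moving a little mass would make the integral positive. Take $\kappa$ between
these two numbers.
\end{IEEEproof}

With equal weights and a path loss that decreases with distance, a disk is
therefore an exactly optimal admission region. In~\cite{BR} this was shown for
the bounds only, with $K=1$.

\section{Numerical results}\label{s.num}

The following example can be checked by hand. There are two groups of sensors,
weak and strong, each emitting one packet per unit of time. Lengths equal $1$
and there is no fading. A packet can be decoded unless it overlaps a strictly
stronger one; this rule is monotone.

Admit a fraction $t$ of the weak packets and a fraction $s$ of the strong ones.
Apply Proposition~\ref{p.joint} with $v=1$ for weak and $v=0$ for strong
packets. An admissible weak packet is then delivered with probability
$e^{-2}A_K(t+s,F)$, where $F(a)=ta$. For $t=1$ the factor $A_K$ takes the
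following values.
\begin{center}
\begin{tabular}{c|c|c|c}
 & $s=0$ & $s=1$, exact & $s=1$, assuming independence\\ \hline
$K=1$ & $1/2$ & $(2-e^{-1})/3\approx0.544$ & $1/3$\\
$K=2$ & $4/5$ & $(6-5e^{-1})/5\approx0.832$ & $3/5$
\end{tabular}
\end{center}
Admitting the strong group helps the weak one, whereas the independence
approximation predicts a large loss.

For $K=1$, the delivered fractions of the weak and the strong traffic are
\[
e^{-2}\,\frac{t+s(1-e^{-t})}{1+t+s}\qquad\text{and}\qquad\frac s{1+t+s}.
\]
The first is increasing in both $t$ and $s$, and it is the smaller one at
$t=s=1$. So admitting everything maximizes the minimum, which is about
$0.0736$. The best policy that makes the two fractions equal has $t=1$ and
$s\approx0.148$, and achieves only about $0.0689$.

\section{Implementation issues and concluding remarks}

The throughput-optimal policy for equal weights needs only a comparison of the
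mean received power with a threshold. The coverage-optimal policy can be
computed offline from \eqref{e.iter}. When the demand is proportional to the
sensor density, it too depends only on the mean received power.

Some questions remain. The explicit formula requires a fixed packet length. The
optimal rate $\lambda$ comes from a scalar search, and we have not proved that
it is unique. For arbitrary weights, Theorem~\ref{t.through}(ii) is only a
necessary condition. We have characterized policies that maximize the minimum
of $\rho_d/D$, but have not decided when one of them is max-min fair in the
stronger sense of~\cite{BR}. Policies that react to the state of the servers
are outside our scope.

\section*{Appendix: Mathematical modeling}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\setcounter{Th}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\theTh}{A.\arabic{Th}}

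We use Erlang's formula in the following form~\cite{Takacs}. In the stationary
M/G/$K$/$K$ system with offered load $b$, the number of busy servers equals $m$
with probability $\pi_m=b^m/(m!\,Z_K(b))$, $0\le m\le K$. Given $m$, the
residual service times are i.i.d.\ with the equilibrium law. For constant
service time $B$, this law is uniform on $(0,B)$.

\subsection{An Erlang's M/D/$K$/$K$ loss system with interference}

Let all lengths equal $B$. Admissible packets arrive at rate $\lambda$ and
carry i.i.d.\ marks; put $b=\lambda B>0$. The \emph{age} of an instant
$t\in(-B,0)$ is $-t/B$. Let $N(a)$ count the admissible arrivals of age less
than $a\le1$, whether or not they are served.

The $m$ servers that are busy at time $-B$ are all released before time $0$.
Let $r_1<\dots<r_m$ be the ages of these releases, and put $r_j=1$ for
$m<j\le K$. By Erlang's formula, the configuration $(r_1,\dots,r_m)$ has
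density $b^m/Z_K(b)$ on the ordered simplex, for $0\le m\le K$. It is
independent of the arrivals after $-B$. Ties between arrivals and releases have
probability zero and are ignored.

\begin{Lem}\label{l.hall}
All servers are busy at time $0$ if and only if $N(r_j)\ge j$ for
$j=1,\dots,K$.
\end{Lem}

\begin{IEEEproof}
A server that takes a packet in $(-B,0)$ is still busy at time $0$. So all
servers are busy at $0$ exactly when each takes one packet in this window. In
that case the servers with release ages $r_1,\dots,r_j$ take $j$ distinct
packets of age less than $r_j$, and $N(r_j)\ge j$.

Conversely, suppose that some server takes no packet. If no arrival in the
window is rejected, then $N(r_K)\le N(1)<K$. Otherwise, let $a$ be the age of
the last rejected arrival, and let $j$ be the number of servers with $r_i<a$.
Every other server has already taken a packet at the time of this rejection.
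So the unused server is one of these $j$, and all later arrivals are served by
the other $j-1$. Hence $j\ge1$ and $N(r_j)\le j-1$.
\end{IEEEproof}

Let $\Pi$ be a unit-rate Poisson counting process, independent of $(r_j)$.

\begin{Prop}\label{p.joint}
For every $b>0$ and every $F$ as in \eqref{e.A},
\begin{equation}\label{e.rep}
A_K(b,F)=\Pr\bigl\{\Pi(F(r_j))<j\ \text{ for some }j\le K\bigr\}.
\end{equation}
Moreover, let $(a_i,\zeta_i)$ be the ages and marks of the admissible packets
on the air at time $0$, served or not. For measurable $v(a,\zeta)\in[0,1]$, put
$\varphi(a)=b\,\EE[v(a,\zeta_1)]$ and $F(a)=\int_0^a\varphi$. Then
\begin{equation}\label{e.pgf}
\EE\Bigl[f\prod_iv(a_i,\zeta_i)\Bigr]=e^{F(1)-b}A_K(b,F).
\end{equation}
\end{Prop}

Since $v$ is arbitrary, \eqref{e.pgf} determines the joint law of $f$ and of
these packets, for any law of the marks.

\begin{IEEEproof}
The function $\tilde N(a)=\Pi(F(a))$ counts the points $\tilde a_i$ of a
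Poisson process with intensity $\varphi$. For $l\le n$, consider the ordered
configurations
\[
0<\tilde a_1<\dots<\tilde a_n<a,\qquad 0<r_1<\dots<r_l<a,\qquad
\tilde a_j<r_j\ \ (j\le l).
\]
The integral of $b^l\prod_i\varphi(\tilde a_i)$ over them equals $V_{n,l}(a)$.
Indeed, the largest of the $n+l$ points is either $r_l$ or, if $l<n$,
$\tilde a_n$. Integrating over this point last gives \eqref{e.V}.

Split the event in \eqref{e.rep} into two disjoint cases.

In the first case, $\tilde N(r_j)<j$ for some $j\le m$. Let $n+1$ be the
smallest such $j$, and put $a=r_{n+1}$. Then $\tilde N(r_j)\ge j$ for $j\le n$,
and $\tilde N(a)=n$. The points in $(0,a)$ contribute $e^{-F(a)}V_{n,n}(a)$,
and the release at $a$ contributes $b\md a$. There are at most $K-1-n$ further
releases in $(a,1)$, which contribute $Z_{K-1-n}(b(1-a))$. Arrivals older than
$a$ are unconstrained. After division by $Z_K(b)$, this gives the integrals in
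\eqref{e.A}.

In the second case, $\tilde N(r_j)\ge j$ for all $j\le m$, and
$n=\tilde N(1)<K$. For given $m\le n<K$ this has probability
$e^{-F(1)}V_{n,m}(1)/Z_K(b)$. These are the remaining terms of \eqref{e.A}, and
\eqref{e.rep} follows.

For \eqref{e.pgf}, note that $f$ does not depend on the marks. Averaging over
them replaces $v(a_i,\zeta_i)$ by $\varphi(a_i)/b$. The ordered ages
$a_1<\dots<a_n$ have density $e^{-b}b^n$, and
\[
e^{-b}b^n\prod_i\frac{\varphi(a_i)}b
=e^{F(1)-b}\cdot e^{-F(1)}\prod_i\varphi(a_i).
\]
The last factor is the density of the Poisson process with intensity $\varphi$.
Now apply Lemma~\ref{l.hall} and \eqref{e.rep}.
\end{IEEEproof}

\begin{Lem}\label{l.A}
Let $b>0$ and $Q(u)=e^{-u}Z_{K-1}(u)$, a continuous and strictly decreasing
function of $u\ge0$.
\begin{enumerate}
\item[(a)] If $F'\le F$, then
$A_K(b,F')-A_K(b,F)\ge\bigl(Q(F'(1))-Q(F(1))\bigr)/Z_K(b)$.
\item[(b)] $|A_K(b,F')-A_K(b,F)|\le K\sup_a|F'(a)-F(a)|$.
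\item[(c)] $\partial_bA_K(b,F)\ge
e^{-F(1)}\bigl(F(1)-F(1/2)\bigr)^K\big/\bigl(2\,K!\,Z_K(b)^2\bigr)$.
\end{enumerate}
Here $F'$ denotes a second function of the same kind as $F$.
\end{Lem}

\begin{IEEEproof}
Use \eqref{e.rep} with the same $\Pi$ and $(r_j)$ for $F$ and $F'$. In (a), the
event for $F'$ contains the event for $F$. Their difference contains
$\{m=0,\ \Pi(F'(1))<K\le\Pi(F(1))\}$, which has the stated probability. In (b),
each of the $K$ counts changes with probability at most $\sup|F'-F|$.

For (c), write $A_K=\sum_m\pi_m\alpha_m$, where $\alpha_m$ is the conditional
probability in \eqref{e.rep} given $m$. It does not depend on $b$. It is
nondecreasing in $m$, because adding a uniform release does not increase any
$r_j$. Since $b\,\partial_b\pi_m=\pi_m(m-\sum_ii\pi_i)$,
\[
\partial_bA_K=\frac1b\sum_{i<j}\pi_i\pi_j(j-i)(\alpha_j-\alpha_i)
\ge\frac{\alpha_1-\alpha_0}{Z_K(b)^2}.
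\]
With $r$ uniform on $(0,1)$, we have
$\alpha_1-\alpha_0=\Pr\{\Pi(F(r))=0,\ \Pi(F(1))\ge K\}$. This event contains
$\{r<1/2,\ \Pi(F(1/2))=0,\ \Pi(F(1))=K\}$, which gives (c).
\end{IEEEproof}

\subsection{Sensors on the plane}

\begin{IEEEproof}[Proof of Theorem~\ref{t.erlang}]
Integrating out the fading of the added packet gives
$S_d(p)=\EE[fe^{-\gamma(W+I)/p}]$. Put $z(y)=\gamma P(y)/p$. A packet from $y$
that starts at time $\pm aB$, $0<a<1$, contributes the factor
$e^{-z(y)H(1-a)}$. Its mean over the fading is $1/(1+z(y)(1-a))$.

The packets that start after $0$, and the non-admissible ones that start before
$0$, are independent of the admissible ones that start before $0$. By the
Laplace functional of a Poisson process, they contribute
\[
\exp\Bigl(-B\int(2-d)\bigl(1-k(z,1)\bigr)\md\mu\Bigr).
\]
For the admissible packets that start before $0$, apply \eqref{e.pgf} with
marks $(y,H)$ and $v=e^{-z(y)H(1-a)}$. Then $F=F_{d,p}$, and together with $f$
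they contribute
\[
\exp\Bigl(-B\int d\,\bigl(1-k(z,1)\bigr)\md\mu\Bigr)A_K(\lambda_dB,F_{d,p}).
\]
If $\lambda_d=0$, this expression equals $1$, as it should. Multiply the two
contributions and the noise factor. The same calculation without $f$ gives the
expression for $q(p)$.
\end{IEEEproof}

\subsection{General lengths and decoding rules}

We now work in the general model. Adding a short packet in the past can free a
server at time $0$, by blocking a long packet. The next lemma shows that the
packets which interfere with an arrival at time $0$ cannot do this.

\begin{Lem}\label{l.mono}
Adding an admissible packet that starts before $0$ and ends after $0$ cannot
increase $f$.
\end{Lem}

\begin{IEEEproof}
The systems with and without the extra packet agree until it arrives. If it is
rejected, they agree afterwards too. Otherwise give the number $K$ to the
server that it takes. From then on, in both systems, assign each admissible
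packet to the free server with the lowest number. This convention does not
affect which packets are served. Servers $1,\dots,K-1$ now evolve identically
in the two systems, because their assignments do not depend on the state of
server $K$. With the extra packet, server $K$ is busy at time $0$. So a server
that is free at $0$ in that system is also free in the other.
\end{IEEEproof}

Let $\omega$ be the process of the packets that start before $0$ and end after
$0$. Describe such a packet by its location $y$, its admission status
$e\in\{0,1\}$, and $\zeta=(\text{start},\text{length},\text{fading})$. Then
$\omega$ is a Poisson process with intensity
\[
\sigma_d=\mu(\mathrm{d}y)\,\nu(\mathrm{d}\zeta)\,
\bigl(d(y)\delta_1+(1-d(y))\delta_0\bigr)(\mathrm{d}e).
\]
The measure $\nu$ does not depend on $d$, and its total mass is the mean
length $B$.

Let $\mathcal{G}_-$ consist of the starts and lengths of the admissible packets
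that have ended by time $0$. Let $\mathcal{G}_+$ consist of the noise, the
length and fading of the added packet at $0$, and the starts, lengths and
received powers of all later packets. Then $\mathcal{G}_-$, $\omega$ and
$\mathcal{G}_+$ are independent. The indicator $f$ is a function of
$(\mathcal{G}_-,\omega)$, and $g$ is a function of $(\omega,\mathcal{G}_+)$.
The law of $\mathcal{G}=(\mathcal{G}_-,\mathcal{G}_+)$ depends on $d$ only
through $\lambda_d$.

\begin{IEEEproof}[Proof of Proposition~\ref{p.lower}]
The Harris--FKG inequality~\cite[Chapter~20]{LP} states that two bounded
functions of a Poisson process, both nonincreasing under the addition of
points, have nonnegative covariance. Given $\mathcal{G}$, it applies to $f$ and
$g$, by Lemma~\ref{l.mono} and the monotonicity of $g$. So
$\EE[fg\mid\mathcal{G}]\ge\EE[f\mid\mathcal{G}_-]\,\EE[g\mid\mathcal{G}_+]$.
The two factors are independent, and $\EE[f]=1-\pi_K=Z_{K-1}(b)/Z_K(b)$.
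\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{p.exchange}]
The measures $\sigma_{d_t}$ all have mass $B\mu(\bbD)$, and they are affine in
$t$. For a bounded measurable function $G$ of $\omega$,
\[
\EE_t[G]=e^{-B\mu(\bbD)}\sum_{n\ge0}\frac1{n!}
\int G(\delta_{\xi_1}+\dots+\delta_{\xi_n})\md\sigma_{d_t}^{\otimes n}.
\]
Differentiating term by term gives the perturbation formula
(cf.~\cite[Chapter~19]{LP})
\[
\frac{\mathrm{d}}{\mathrm{d}t}\EE_t[G]=\iint
\EE_t\bigl[G(\omega+\delta_{(y,\zeta,1)})-G(\omega+\delta_{(y,\zeta,0)})\bigr]
\,(d'-d)(y)\,\nu(\mathrm{d}\zeta)\,\mu(\mathrm{d}y).
\]
Apply it to $G=fg$ with $\mathcal{G}$ fixed, and then average over
$\mathcal{G}$. This is legitimate because the derivative is uniformly bounded
and the law of $\mathcal{G}$ does not depend on $t$.

Let $f^\zeta$ be the value of $f$ after adding an admissible packet with data
$\zeta$. It does not depend on the location of that packet. Let $g^{\zeta,u}$
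be the value of $g$ after adding a packet with data $\zeta$ and mean power $u$.
It does not depend on the admission status. The difference in the last display
is therefore $(f^\zeta-f)\,g^{\zeta,P(y)}$. This proves \eqref{e.deriv} with
\[
\Gamma_d(p,u)=-\int\EE\bigl[(f-f^\zeta)\,g^{\zeta,u}\bigr]\,
\nu(\mathrm{d}\zeta),
\]
the expectation being taken under policy $d$. By Lemma~\ref{l.mono},
$f-f^\zeta\ge0$, and $g^{\zeta,u}$ is nonincreasing in $u$. So $\Gamma_d$ lies
in $[-B,0]$ and is nondecreasing in $u$. If $d'\succeq d$, the right-hand side
of \eqref{e.deriv} is thus nonnegative for all $t$, and $S_{d'}(p)\ge S_d(p)$.
\end{IEEEproof}

\begin{Lem}\label{l.cont}
If policies $d_n$ converge to $d$ weak* in $L^\infty(\mu)$, in particular if
they converge in $L^1(\mu)$, then $S_{d_n}(p)\to S_d(p)$ for every $p>0$.
\end{Lem}

\begin{IEEEproof}
Condition on the noise and on the starts, lengths and fading of all packets,
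admissible or not. Their law does not depend on the policy. Only finitely many
other packets, say $j$, then affect $fg$: those that start between a clear
instant before $0$ and the end of the added packet. Their locations are i.i.d.\
with law $\mu/\mu(\bbD)$. So the conditional expectation of $fg$ is a sum of
$2^j$ terms of the form
\[
\int G(y_1,\dots,y_j)\prod_{i=1}^jh_{n,i}(y_i)\md\mu^{\otimes j},
\]
where $G$ is bounded and does not depend on $n$, and each $h_{n,i}$ is $d_n$ or
$1-d_n$. Such a term converges to its value at $d$ if $G$ is a product of
functions of one variable. Linear combinations of products are dense in
$L^1(\mu^{\otimes j})$ and $0\le h_{n,i}\le1$, so it converges for every $G$.
Dominated convergence removes the conditioning.
\end{IEEEproof}

\end{document}
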